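\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\minimize}[1]{\underset{#1}{\operatorname{minimize}}\;}
\newcommand{\hx}{\widehat{x}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\hz}{\widehat{z}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily A Short Convergence Proof for Forward-Backward\\
Plug-and-Play Algorithms with Warm-Started Denoisers}
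\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kowalski, Mal\'ezieux, Moreau and Repetti consider the forward-backward (FB) algorithm in which an unrolled analysis or synthesis denoiser takes the place of the proximity operator. Their main result is that one warm-started sub-iteration solves the same problem as the exact denoiser. We derive this result from a single quadratic identity, without using the convergence theorem of any other algorithm. The synthesis case and the exact denoisers are special cases of the analysis case. The analysis theorem is stated by these authors for inner step-sizes with $\sigma\|\Gamma\|^2<2$, and is false in that form. We prove it for $\sigma\|\Gamma\|^2<4/3$, the range of Li and Yan, and give a counterexample for every remaining value. The same identity yields convergence for any fixed number of analysis sub-iterations. We also shorten the proof of their theorem on the smoothed problem, and weaken its hypotheses.
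\end{abstract}

{\bfseries Keywords.} Plug-and-Play, forward-backward algorithm, warm restart, Loris--Verhoeven algorithm, Fej\'er monotonicity

{\bfseries MSC.} 65K10, 90C25, 94A08

\section{Introduction}

A standard way to recover a signal in $\R^N$ from noisy linear measurements $y\in\R^M$ is to
\begin{equation}\label{pb:gen}
\minimize{x\in\R^N} f(x)+p(x),\qquad\text{where } f(x)=\tfrac12\|Ax-y\|^2 .
\end{equation}
Here $A\colon\R^N\to\R^M$ is linear and $p$ is a convex penalty. The forward-backward (FB) algorithm \cite{CW} for this problem is
\begin{equation}\label{algo:FB}
x_{k+1}=\prox_{\tau p}\big(x_k-\tau\nabla f(x_k)\big).
\end{equation}
Dictionary penalties are built from a convex function $g_\lambda=\lambda g$ on $\R^S$, with $\lambda>0$, and a linear operator $\Gamma\colon\R^N\to\R^S$ or $D\colon\R^S\to\R^N$. The analysis penalty is $g_\lambda\circ\Gamma$, and the synthesis penalty is $(D\rhd g_\lambda)(x)=\inf\{g_\lambda(z)\mid Dz=x\}$. Their proximity operators are rarely explicit. Kowalski, Mal\'ezieux, Moreau and Repetti \cite{KMMR} replace them with $L$ sub-iterations of an inner solver that restarts from its previous output. They call the resulting Plug-and-Play scheme FB-PnP. Their main result \cite[Thms.~2.5 and~3.8]{KMMR} is that $L=1$ suffices to solve \eqref{pb:gen}.

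The proof in \cite{KMMR} identifies the synthesis scheme with FB and the analysis scheme with the Loris--Verhoeven algorithm, and then quotes the convergence theorems of \cite{CW,LV}. The second of these requires the inner step-size $\sigma$ to satisfy $\sigma\|\Gamma\|^2<1$, while \cite[Thm.~2.5]{KMMR} is stated for $\sigma\|\Gamma\|^2<2$. The correct threshold for the Loris--Verhoeven algorithm is $4/3$. This was proved by Li and Yan \cite{LY}, following work of He, Ma and Yuan \cite{HMY} on the linearized augmented Lagrangian method. The proof in \cite{LY} is the simplest we know for the whole range, and the recent paper \cite{DY} still relies on it. For $L>1$, Chen and Loris \cite{CL} prove convergence when $\sigma\|\Gamma\|^2<1$ for a variant that averages the $L$ inner iterates.

\subsection*{Contributions}

Our main contribution is a simpler proof of the one-sub-iteration theorem on the whole range $\sigma\|\Gamma\|^2<4/3$ (Theorem~\ref{thm:main}). The earlier proofs estimate a full primal-dual iteration at once. We treat the gradient step and the denoiser separately: in one explicit norm, neither increases the distance to a fixed point. For the denoiser, this is just firm nonexpansiveness, rewritten by the identity of Lemma~\ref{lem:id}. No auxiliary parameter has to be tuned and no cross term has to be estimated. Appendix~\ref{sec:app} compares the proofs step by step.

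Example~\ref{ex:cycle} shows that the rest of the range stated in \cite{KMMR} cannot be recovered. The identity also handles every finite $L$ without averaging (Theorem~\ref{thm:allL}). This behavior was observed numerically in \cite[Sect.~5.1]{KMMR}, and we know of no earlier proof. Table~\ref{tab} lists the three convergence theorems marked as new in \cite{KMMR}, with their counterparts here.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Scheme & Stated in \cite{KMMR} & Proved here & \\
\midrule
Analysis, $\tau\|A\|^2<2$ & $L=1$, $\sigma\|\Gamma\|^2<2$ & $L\ge1$, $\sigma\|\Gamma\|^2<4/3$ & Thms.~\ref{thm:main}, \ref{thm:allL}\\
 & (false from $4/3$ on) & (sharp for $L=1$) & \\
Synthesis, $L=1$ & $\tau\zeta\|AD\|^2<2$ & same condition & Thm.~\ref{thm:SD}\\
Smoothed problem & inner rate $\alpha<1/\sqrt2$ & $\alpha<1$, larger $\tau$ & Thm.~\ref{thm:smooth}\\
\bottomrule
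\end{tabular}
\caption{Convergence conditions for the FB-PnP iterations.}\label{tab}
\end{table}

\subsection*{Outline}

Section~\ref{sec:AD} contains the main proof, for the analysis denoiser (AD). Section~\ref{sec:SD} deduces the result for the synthesis denoiser (SD). Section~\ref{sec:smooth}, on the smoothed problem, is independent of both.

\subsection*{Notation}

We write $\|\cdot\|$ for Euclidean and spectral norms, and $\Gamma_0(\R^n)$ for the proper lower semicontinuous convex functions on $\R^n$. Throughout, $g\in\Gamma_0(\R^S)$, step-sizes are positive, and initial points are arbitrary. For $\varphi\in\Gamma_0(\R^n)$ with conjugate $\varphi^*$, we use the following textbook facts \cite{BC}. We have $\partial\varphi^*=(\partial\varphi)^{-1}$, Moreau's identity $\prox_\varphi+\prox_{\varphi^*}=\Id$, and
\begin{equation}\label{eq:prox}
q=\prox_\varphi(a)\iff a-q\in\partial\varphi(q).
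\end{equation}
Moreover $\prox_\varphi$ is firmly nonexpansive: if $q=\prox_\varphi(a)$ and $q'=\prox_\varphi(a')$, then
\begin{equation}\label{eq:firm}
\langle q-q',\,(a-a')-(q-q')\rangle\ge0 .
\end{equation}
In particular, it is $1$-Lipschitz.

\section{FB-PnP algorithm with analysis denoiser}\label{sec:AD}

The problem considered in this section is to
\begin{equation}\label{pb:AD}
\minimize{x\in\R^N} f(x)+g_\lambda(\Gamma x),
\end{equation}
and its saddle-point form is
\begin{equation}\label{pb:saddle}
\min_{x\in\R^N}\max_{u\in\R^S}\; f(x)+\langle\Gamma x,u\rangle-g_\lambda^*(u).
\end{equation}

\subsection{Structure of the iterations}

The following is the algorithm of \cite[Sect.~2.2]{KMMR}.

\begin{model}[FB-PnP with AD]
Let $h=(\tau g_\lambda)^*$ and let $L\ge1$ be an integer. One layer of the denoiser with input $v\in\R^N$ is the map
\[
T_v\colon\R^S\to\R^S\colon u\mapsto\prox_{\sigma h}\big(u+\sigma\Gamma(v-\Gamma^*u)\big).
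\]
With $T_v^L$ denoting its $L$-fold composition, the iterations are
\begin{equation}\label{algo:AD}
\begin{array}{l}
\text{for }k=0,1,\ldots\\
\left\lfloor\begin{array}{l}
v_k=x_k-\tau\nabla f(x_k),\\
u_{k+1}=T_{v_k}^L(u_k),\\
x_{k+1}=v_k-\Gamma^*u_{k+1}.
\end{array}\right.
\end{array}
\end{equation}
\end{model}

Let $Z$ be the set of fixed points of \eqref{algo:AD} for $L=1$. Thus $(\hx,\hu)\in Z$ means that $\hu=T_{\hv}(\hu)$ and $\hx=\hv-\Gamma^*\hu$, where $\hv=\hx-\tau\nabla f(\hx)$. By \eqref{eq:prox}, this is equivalent to
\begin{equation}\label{eq:KKT}
\tau\nabla f(\hx)+\Gamma^*\hu=0\qquad\text{and}\qquad\Gamma\hx\in\partial h(\hu).
\end{equation}
The inclusion can be written $\tau^{-1}\hu\in\partial g_\lambda(\Gamma\hx)$, or $\Gamma\hx\in\partial g_\lambda^*(\tau^{-1}\hu)$. So \eqref{eq:KKT} says exactly that $(\hx,\tau^{-1}\hu)$ is a saddle point of \eqref{pb:saddle}, and it implies that $\hx$ solves \eqref{pb:AD}.

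We will assume that a saddle point exists. This is implicit in \cite{KMMR}, whose conclusion asserts convergence to one. For real-valued $g$, it holds as soon as \eqref{pb:AD} has a solution, by the subdifferential chain rule.

The proof uses two quadratic forms,
\begin{align*}
Q(u)&=\tfrac1\sigma\|u\|^2-\tfrac12\|\Gamma^*u\|^2,\\
R(u,u')&=\tfrac1\sigma\|u-u'\|^2-\tfrac34\|\Gamma^*(u-u')\|^2+\tfrac14\|\Gamma^*(u+u')\|^2 .
\end{align*}

\begin{lemma}\label{lem:id}
For all $v\in\R^N$ and $u,u'\in\R^S$,
\begin{equation}\label{eq:id}
\|v\|^2+Q(u)-\|v-\Gamma^*u'\|^2-Q(u')-R(u,u')
=\tfrac2\sigma\big\langle u',\,u+\sigma\Gamma(v-\Gamma^*u)-u'\big\rangle .
\end{equation}
\end{lemma}

\begin{proof}
On the left, the terms with the factor $\frac1\sigma$ add up to $\frac2\sigma\langle u',u-u'\rangle$. With $w=\Gamma^*u$ and $w'=\Gamma^*u'$, the other terms add up to
\[
2\langle w',v\rangle-\tfrac12\|w\|^2-\tfrac12\|w'\|^2+\tfrac34\|w-w'\|^2-\tfrac14\|w+w'\|^2=2\langle w',v-w\rangle .\qedhere
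\]
\end{proof}

\subsection{Convergence with one sub-iteration}

\begin{theorem}\label{thm:main}
Assume that \eqref{pb:saddle} has a saddle point, that $\tau\|A\|^2<2$, and that $\sigma\|\Gamma\|^2<4/3$. Let $(x_k,u_k)_{k\in\N}$ follow \eqref{algo:AD} with $L=1$. Then
\begin{enumerate}
\item $(x_k)_{k\in\N}$ converges to a minimizer of \eqref{pb:AD};
\item $(x_k,\tau^{-1}u_k)_{k\in\N}$ converges to a saddle point of \eqref{pb:saddle}.
\end{enumerate}
\end{theorem}

\begin{proof}
We show that $(x_k,u_k)$ converges to a point of $Z$. Since $\sigma\|\Gamma\|^2<4/3$, the form $Q$ is positive definite, $R\ge0$, and $R(u,u')=0$ forces $u'=u$ and $\Gamma^*u=0$.

Fix any $(\hx,\hu)\in Z$. At $(v,u,u')=(v_k-\hv,\,u_k-\hu,\,u_{k+1}-\hu)$, the right side of \eqref{eq:id} is nonnegative by \eqref{eq:firm}. Hence the denoiser satisfies
\begin{equation}\label{eq:den}
\|x_{k+1}-\hx\|^2+Q(u_{k+1}-\hu)+R\big(u_k-\hu,T_{v_k}(u_k)-\hu\big)\le\|v_k-\hv\|^2+Q(u_k-\hu).
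\end{equation}
Since $v_k-\hv=(\Id-\tau A^*A)(x_k-\hx)$, the gradient step satisfies
\begin{equation}\label{eq:grad}
\|v_k-\hv\|^2\le\|x_k-\hx\|^2-\delta\|A(x_k-\hx)\|^2,\qquad\delta=\tau(2-\tau\|A\|^2)>0 .
\end{equation}
Adding these, and writing $E_k=\|x_k-\hx\|^2+Q(u_k-\hu)$, we get
\[
E_k-E_{k+1}\ge\delta\|A(x_k-\hx)\|^2+R\big(u_k-\hu,T_{v_k}(u_k)-\hu\big).
\]
So $(E_k)$ is nonincreasing, $(x_k,u_k)$ is bounded, and the right side tends to $0$. Let $(x_\infty,u_\infty)$ be a cluster point, and put $v_\infty=x_\infty-\tau\nabla f(x_\infty)$. By continuity,
\[
Ax_\infty=A\hx,\qquad\Gamma^*u_\infty=\Gamma^*\hu,\qquad T_{v_\infty}(u_\infty)=u_\infty .
\]
The first two equalities and \eqref{eq:KKT} give $\tau\nabla f(x_\infty)+\Gamma^*u_\infty=0$, that is, $x_\infty=v_\infty-\Gamma^*u_\infty$. Thus $(x_\infty,u_\infty)\in Z$, and we may take it as $(\hx,\hu)$. Then $(E_k)$ is nonincreasing and has a subsequence tending to $0$, so $E_k\to0$.
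\end{proof}

The constant $4/3$ is known to be optimal for the Loris--Verhoeven algorithm \cite{HMY,LY}. The next example shows this in the $\ell_1$ setting of \cite{KMMR}, for every admissible $\tau$.

\begin{example}\label{ex:cycle}
Let $N=S=2$, $A=(1\;\;0)$, $y=0$, $\Gamma=\Id$, $g=\|\cdot\|_1$, $0<\tau<2$ and $\lambda=1/\tau$. Then $\|A\|=\|\Gamma\|=1$, $Z=\{(0,0)\}$, and $\prox_{\sigma h}$ is the projection onto $[-1,1]^2$. Take $L=1$, $e=(0,1)$, $x_0=-e/2$ and $u_0=e$, so that $v_0=x_0$. For every $\sigma\ge4/3$,
\[
u_1=\prox_{\sigma h}\big((1-\tfrac32\sigma)e\big)=-e,\qquad x_1=v_0-u_1=e/2 .
\]
The iteration map is odd, so $(x_k,u_k)=(-1)^k(x_0,u_0)$ for all $k$. Both conclusions of \cite[Thm.~2.5]{KMMR} therefore fail here whenever $4/3\le\sigma\|\Gamma\|^2<2$.
\end{example}

Loris and Verhoeven observed that their algorithm reduces to FB when $\Gamma=\Id$ and $\sigma=1$. Their strict bound excludes this case, but Theorem~\ref{thm:main} includes it. The classical FB theorem for \eqref{pb:gen} therefore needs no separate proof.

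\begin{corollary}\label{cor:FB}
Let $p\in\Gamma_0(\R^N)$. If $f+p$ has a minimizer and $\tau\|A\|^2<2$, then the iterates \eqref{algo:FB} converge to a minimizer.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $g_\lambda=p$, $\Gamma=\Id$ and $\sigma=1$. A minimizer $\hx$ satisfies $-\nabla f(\hx)\in\partial p(\hx)$, so $(\hx,-\tau\nabla f(\hx))\in Z$. By Moreau's identity, \eqref{algo:AD} reads $x_{k+1}=v_k-\prox_{(\tau p)^*}(v_k)=\prox_{\tau p}(v_k)$.
\end{proof}

With $p=g_\lambda\circ\Gamma$, the corollary covers the exact AD, denoted $L\to\infty$ in \cite{KMMR}. So one sub-iteration and the exact denoiser both solve \eqref{pb:AD}.

\subsection{Convergence with any number of sub-iterations}

The following extension is not needed for the main result. It combines Lemma~\ref{lem:id} with the telescoping argument behind the $O(1/L)$ rate of FB \cite[Thm.~3.1]{BT}. The weight $1/L$ on the dual variable already appears in \cite{CL}. The decrease of the denoising objective takes the place of the averaging used there.

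\begin{theorem}\label{thm:allL}
Theorem~\ref{thm:main} holds for every integer $L\ge1$.
\end{theorem}

\begin{proof}
Fix $(\hx,\hu)\in Z$ and $k\in\N$, and set
\[
\Delta(u)=h(u)-h(\hu)-\langle\Gamma\hx,u-\hu\rangle,\qquad
\Psi(u)=\|v_k-\Gamma^*u-\hx\|^2+2\Delta(u).
\]
By \eqref{eq:KKT}, $\Delta\ge0=\Delta(\hu)$. Let $u\in\R^S$ and $u'=T_{v_k}(u)$. By \eqref{eq:prox},
\[
s:=\tfrac1\sigma(u-u')+\Gamma(v_k-\Gamma^*u-\hx)\in\partial\Delta(u').
\]
We use the subgradient inequality twice. First, $\Delta(u')\le\Delta(u)+\langle s,u'-u\rangle$. Expanding the square in $\Psi(u')$ then gives
\begin{equation}\label{eq:desc}
\Psi(u')\le\Psi(u)-2Q(u'-u)\le\Psi(u).
\end{equation}
Second, $2\Delta(u')\le2\langle s,u'-\hu\rangle$, and this upper bound is the right side of \eqref{eq:id} at $(v_k-\hv,\,u-\hu,\,u'-\hu)$. Hence
\begin{equation}\label{eq:layer}
\Psi(u')+Q(u'-\hu)+R(u-\hu,u'-\hu)\le\|v_k-\hv\|^2+Q(u-\hu).
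\end{equation}
Average \eqref{eq:layer} over $u=T_{v_k}^j(u_k)$, $j=0,\ldots,L-1$. By \eqref{eq:desc}, each $\Psi(u')$ is at least $\Psi(u_{k+1})\ge\|x_{k+1}-\hx\|^2$. The terms in $Q$ telescope, and we keep only the first of the nonnegative terms in $R$. This gives \eqref{eq:den} with $Q/L$ and $R/L$ in place of $Q$ and $R$. The rest of the proof of Theorem~\ref{thm:main} applies unchanged.
\end{proof}

\section{FB-PnP algorithm with synthesis denoiser}\label{sec:SD}

The synthesis problem can be posed on the coefficients or on the signal:
\begin{align}
&\minimize{z\in\R^S} f(Dz)+g_\lambda(z),\label{pb:SDz}\\
&\minimize{x\in\R^N} f(x)+(D\rhd g_\lambda)(x).\label{pb:SDx}
\end{align}
With one sub-iteration of step-size $\zeta$, the algorithm of \cite[Sect.~3.3]{KMMR} is
\begin{equation}\label{algo:SD}
\begin{array}{l}
\text{for }k=0,1,\ldots\\
\left\lfloor\begin{array}{l}
v_k=x_k-\tau\nabla f(x_k),\\
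z_{k+1}=\prox_{\tau\zeta g_\lambda}\big(z_k-\zeta D^*(Dz_k-v_k)\big),\\
x_{k+1}=Dz_{k+1}.
\end{array}\right.
\end{array}
\end{equation}
The substitution that opens the next proof is the one made in \cite{KMMR}. To pass from \eqref{pb:SDz} to \eqref{pb:SDx} they apply Fenchel--Rockafellar duality twice, but the definition of $D\rhd g_\lambda$ is enough.

\begin{theorem}\label{thm:SD}
Assume that \eqref{pb:SDz} has a minimizer and that $\tau\zeta\|AD\|^2<2$. Then, in \eqref{algo:SD},
\begin{enumerate}
\item $(z_k)_{k\in\N}$ converges to a minimizer $\hz$ of \eqref{pb:SDz};
\item $(x_k)_{k\in\N}$ converges to $D\hz$, which is a minimizer of \eqref{pb:SDx}.
\end{enumerate}
\end{theorem}

\begin{proof}
For $k\ge1$ we have $x_k=Dz_k$, so $z_{k+1}=\prox_{\tau\zeta g_\lambda}\big(z_k-\tau\zeta(AD)^*(ADz_k-y)\big)$. Corollary~\ref{cor:FB}, with operator $AD$ and step-size $\tau\zeta$, gives (i), and hence $x_k\to D\hz$. For every $x\in\R^N$,
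\begin{equation}\label{eq:inf}
\begin{split}
f(x)+(D\rhd g_\lambda)(x)&=\inf_{Dz=x}\big(f(Dz)+g_\lambda(z)\big)\\
&\ge f(D\hz)+g_\lambda(\hz)\ge f(D\hz)+(D\rhd g_\lambda)(D\hz),
\end{split}
\end{equation}
which proves (ii).
\end{proof}

\begin{remark}
The exact SD maps $v$ to $Dz^\dagger$, where $z^\dagger$ minimizes $\frac1{2\tau}\|Dz-v\|^2+g_\lambda(z)$. Suppose, as \cite{KMMR} implicitly does, that $z^\dagger$ exists and that $p=D\rhd g_\lambda$ belongs to $\Gamma_0(\R^N)$. Then \eqref{eq:inf}, with $\frac1{2\tau}\|\cdot-v\|^2$ in place of $f$, shows that $Dz^\dagger=\prox_{\tau p}(v)$. By Corollary~\ref{cor:FB}, FB-PnP with the exact SD also solves \eqref{pb:SDx} when $\tau\|A\|^2<2$.
\end{remark}

\section{Inexact denoisers for the smoothed problem}\label{sec:smooth}

Let $\widetilde f\colon\R^n\to\R$ be convex with a $\beta$-Lipschitz gradient, and let $\widetilde g\in\Gamma_0(\R^n)$ and $\mu>0$. Put $P=\prox_{\widetilde g/\mu}$ and
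\[
H(x)=\widetilde f(x)+\min_{u\in\R^n}\Big(\widetilde g(u)+\frac\mu2\|x-u\|^2\Big).
\]
The function $H$ is convex, and its gradient $\nabla H=\nabla\widetilde f+\mu(\Id-P)$ is $(\beta+\mu)$-Lipschitz \cite[Prop.~12.30]{BC}. We assume that $H$ has a unique minimizer $x^\ddagger$. This is how the problem is posed in \cite[Sect.~4]{KMMR}, where the notation $\operatorname{argmin}$ is reserved for unique minimizers. All sublevel sets of $H$ are then bounded, since one of them is nonempty and bounded \cite[Cor.~8.7.1]{Roc}.

Theorem~4.3 of \cite{KMMR} concerns sequences such that, for every $k\in\N$,
\begin{equation}\label{algo:smooth}
\begin{cases}
x_{k+1}=x_k-\tau\big(\nabla\widetilde f(x_k)+\mu(x_k-u_k)\big),\\
\|u_{k+1}-P(x_{k+1})\|\le\alpha\|u_k-P(x_{k+1})\| .
\end{cases}
\end{equation}
It is proved there with a Lyapunov function whose weight is then optimized. Instead, we compare the $\ell^2$ norms of the steps and of the errors. This is the small-gain idea from control theory, used in optimization for instance in \cite{NOS}.

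\begin{theorem}\label{thm:smooth}
Let \eqref{algo:smooth} hold with $0\le\alpha<1$, and assume that
\begin{equation}\label{eq:step}
c:=\frac1\tau-\frac{\beta+\mu}2-\frac{\mu\alpha}{1-\alpha}>0 .
\end{equation}
Then $(x_k)_{k\in\N}$ converges to $x^\ddagger$.
\end{theorem}

\begin{proof}
Let $d_k=x_{k+1}-x_k$ and $e_k=u_k-P(x_k)$. Since $P$ is $1$-Lipschitz, \eqref{algo:smooth} gives
\[
\nabla H(x_k)=\mu e_k-\tau^{-1}d_k,\qquad\|e_{k+1}\|\le\alpha(\|e_k\|+\|d_k\|).
\]
Put $a_K=(\sum_{k<K}\|d_k\|^2)^{1/2}$ and $b_K=(\sum_{k<K}\|e_k\|^2)^{1/2}$. By the triangle inequality, $b_K\le\|e_0\|+\alpha(b_K+a_K)$. Summing the descent inequality $H(x_{k+1})\le H(x_k)+\langle\nabla H(x_k),d_k\rangle+\frac{\beta+\mu}2\|d_k\|^2$ and using Cauchy--Schwarz, we obtain
\[
H(x_K)-H(x_0)\le-\Big(\frac1\tau-\frac{\beta+\mu}2\Big)a_K^2+\mu a_Kb_K\le-c\,a_K^2+\frac{\mu\|e_0\|}{1-\alpha}\,a_K .
\]
As $H$ is bounded below, $(a_K)$ is bounded, and then so are $(b_K)$ and $(H(x_K))$. Hence $d_k\to0$, $e_k\to0$, $\nabla H(x_k)\to0$, and $(x_k)$ is bounded. Every cluster point minimizes $H$, and so equals $x^\ddagger$.
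\end{proof}

\begin{remark}
Theorem~\ref{thm:smooth} contains \cite[Thm.~4.3]{KMMR}. The hypotheses there are $0<\alpha<1/\sqrt2$ and $\tau<2\phi(1-2\alpha^2)/\mu^2$, where $\phi>0$ solves
\[
8\alpha^2(1-2\alpha^2)\phi^2+2(\beta+\mu)(1-2\alpha^2)\phi=\mu^2 .
\]
After eliminating $\phi$, the condition on $\tau$ reads $\kappa^2\tau^2+(\beta+\mu)\tau<1$, with $\kappa=\mu\alpha\sqrt{2/(1-2\alpha^2)}$. Since $2(1-\alpha)^2-(1-2\alpha^2)=(1-2\alpha)^2\ge0$, we have $\mu\alpha/(1-\alpha)\le\kappa$. Therefore
\[
\frac{\mu\alpha}{1-\alpha}\,\tau\le\kappa\tau<\sqrt{1-(\beta+\mu)\tau}\le1-\frac{\beta+\mu}2\,\tau ,
\]
which is \eqref{eq:step}.
\end{remark}

\section{Conclusion}

Identity \eqref{eq:id} shows that a warm-started layer, acting on the pair formed by the signal and the dual variable, does not increase the distance to a fixed point. This gives the one-sub-iteration theorem of \cite{KMMR} for both denoisers, with the optimal constant $4/3$ in the analysis case. It also gives convergence for analysis denoisers of any fixed depth. We have not determined the optimal bound on $\sigma$ for $L\ge2$, and we have not treated synthesis denoisers with $1<L<\infty$.

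\begin{thebibliography}{99}\small

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BT} A.~Beck and M.~Teboulle, \emph{A fast iterative shrinkage-thresholding algorithm for linear inverse problems}, SIAM J. Imaging Sci., 2 (2009), pp.~183--202.

\bibitem{CL} J.~Chen and I.~Loris, \emph{On starting and stopping criteria for nested primal-dual iterations}, Numer. Algorithms, 82 (2019); arXiv:1806.07677.

\bibitem{CW} P.~L. Combettes and V.~R. Wajs, \emph{Signal recovery by proximal forward-backward splitting}, Multiscale Model. Simul., 4 (2005), pp.~1168--1200.

\bibitem{CKCH} L.~Condat, D.~Kitahara, A.~Contreras, and A.~Hirabayashi, \emph{Proximal splitting algorithms for convex optimization: A tour of recent advances, with new twists}, SIAM Rev., 65 (2023); arXiv:1912.00137.

\bibitem{DY} S.~Dai and M.~Yan, \emph{Unified ergodic primal-dual gap rates with unhalved primal stepsizes}, arXiv:2606.21482, 2026.

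\bibitem{HMY} B.~He, F.~Ma, and X.~Yuan, \emph{Optimal proximal augmented Lagrangian method and its application to full Jacobian splitting for multi-block separable convex minimization problems}, IMA J. Numer. Anal., 40 (2020).

\bibitem{KMMR} M.~Kowalski, B.~Mal\'ezieux, T.~Moreau, and A.~Repetti, \emph{Analysis and synthesis denoisers for forward-backward plug-and-play algorithms}, SIAM J. Imaging Sci., 19 (2026), pp.~78--110; arXiv:2411.13276. Statements and numbers are quoted from the arXiv text.

\bibitem{LY} Z.~Li and M.~Yan, \emph{New convergence analysis of a primal-dual algorithm with large stepsizes}, Adv. Comput. Math., 47 (2021); arXiv:1711.06785. Numbers refer to the arXiv version titled \emph{A primal-dual algorithm with optimal stepsizes and its application in decentralized consensus optimization}.

\bibitem{LV} I.~Loris and C.~Verhoeven, \emph{On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty}, Inverse Problems, 27 (2011), 125007; arXiv:1104.1087.

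\bibitem{NOS} A.~Nedi\'c, A.~Olshevsky, and W.~Shi, \emph{Achieving geometric convergence for distributed optimization over time-varying graphs}, SIAM J. Optim., 27 (2017), pp.~2597--2633.

\bibitem{Roc} R.~T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\end{thebibliography}

\appendix

\section{Comparison with earlier proofs}\label{sec:app}

Loris and Verhoeven \cite[Lemmas~1--4 and Thm.~1]{LV} argue through a primal-dual gap inequality. Condat et al.\ \cite{CKCH} rewrite the algorithm as a preconditioned FB iteration for a monotone inclusion, and invoke the convergence theorem for such iterations. Both arguments measure the dual variable with $\sigma^{-1}\Id-\Gamma\Gamma^*$, which is positive definite only when $\sigma\|\Gamma\|^2<1$.

Li and Yan \cite[Lemma~1 and Thms.~1--2]{LY} reach $4/3$ in four steps, described here in our notation.
\begin{enumerate}
\item They choose $\theta\in(3/4,1]$ depending on $\sigma$, split the above operator as $M_1-M_2$ with $M_2=(1-\theta)\Gamma\Gamma^*$, and use $M_1+M_2$ as the metric.
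\item They bound the $M_2$-seminorm of $u_{k+1}-u_k$ by those of $u_k-\hu$ and $u_{k+1}-\hu$, in their (19).
\item They eliminate $\Gamma^*(u_{k+1}-\hu)$ through the primal update, in their (21).
\item They absorb the cross term between the gradient and $x_{k+1}-x_k$ with a Young inequality whose weights depend on $\theta$ and $\tau$, in their (25).
\end{enumerate}
Our form $Q$ is their metric at the excluded endpoint $\theta=3/4$, where their coefficient of $\|x_{k+1}-x_k\|^2$ vanishes. The last term of $R$ is the square that step (ii) discards. Keeping it turns the estimate into the identity \eqref{eq:id}, and this same square identifies the cluster points. No bound on $x_{k+1}-x_k$ is then needed, so all four steps disappear. The closing cluster-point argument is the classical one for Fej\'er monotone sequences, also used in \cite{LV,LY}.

The setting of \cite{LY} also allows preconditioners, an infimal convolution term and a non-quadratic $f$, but the saving does not come from omitting these. In particular, let $f$ be any convex function with a $\beta$-Lipschitz gradient. Then $\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\ge\beta^{-1}\|\nabla f(x)-\nabla f(x')\|^2$ by the Baillon--Haddad theorem \cite{BC}. So \eqref{eq:grad} holds with $\tau(2/\beta-\tau)\|\nabla f(x_k)-\nabla f(\hx)\|^2$ in place of $\delta\|A(x_k-\hx)\|^2$. The proofs of Theorems~\ref{thm:main} and~\ref{thm:allL} then apply for $\tau<2/\beta$, with $\nabla f(x_\infty)=\nabla f(\hx)$ in place of $Ax_\infty=A\hx$.

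\end{document}
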